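# MINIMAX-OPTIMAL HALTING UNDER VIDEO-LEVEL RISK CONTROL WITH ARBITRARILY MANY QUESTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Answering early saves computation on long videos, but the risk of doing so must be controlled over all questions about a video at once. The efficiency theorem for Stability-Based Halting (SBH) compares its rule with an inflated threshold on a least-squares predictor. It does not bound the distance to the cheapest rule of equal risk. We introduce Chained Agreement Halting (CAH), which aggregates stopping rules on a tree and sometimes requires two of them to agree. For any class of stopping regions of VC dimension $d$, horizon $T$, and $n$ videos, CAH keeps video-level risk at most $\alpha$ and comes within $O(\sqrt{d\log T/(n\alpha)})$ of the best normalized saving in the class at that risk. The bound does not depend on the number of questions, feature conditioning, or margins. For linear rules and $\alpha\le1/8$, we prove a matching lower bound. We also show that no valid procedure that outputs linear rules, including SBH, has vanishing worst-case regret.

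## 1 INTRODUCTION

An active video model reveals evidence in steps and may answer before its budget ends. Anonymous (2027) call such an answer premature if it differs from the answer under an expanded reference view. Their method, SBH, limits the probability that any question about a new video receives a premature answer.

Their main efficiency result, Theorem 2 of that paper, allows arbitrarily many dependent questions per video and answers that change repeatedly. However, its benchmark is tied to least squares, and its estimation radius depends on feature leverage. Optimizing over stopping rules would give a better benchmark, but uniform convergence then deteriorates with the number of questions. Can one reach the best risk-constrained cost without paying for that number?

Our contributions are as follows:

- **Selecting a linear rule is insufficient.** At every sample size, any valid procedure that outputs linear rules can be forced to do almost no better than ignoring its data (Proposition 1).
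- **Agreement reaches the optimal cost.** CAH has regret $O(\sqrt{d\log T/(n\alpha)})$ against every feasible mixture of rules in a VC class (Theorem 2). For linear rules, this benchmark is at most the SBH bound at all sample sizes (Corollary 1). A safeguarded version also matches SBH on every distribution, up to a chosen tolerance (Proposition 2).
- **The rate is sharp.** Its dependence on $d$, $T$, $n$, and $\alpha$ is optimal up to a universal constant (Theorem 3).

## 2 RELATED WORK

**Calibrated stopping.** Risk-controlled exits are usually obtained by calibrating a threshold or testing candidate rules (Schuster et al., 2021; Ringel et al., 2024; Angelopoulos et al., 2025; Wang et al., 2026). Zhang et al. (2026) also certify a data-dependent optimality gap within a monotone class, for single queries whose answers stay correct once correct. We bound the gap in advance, for grouped questions and nonmonotone answers.

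**Learning under error constraints.** Rigollet & Tong (2011) study oracle inequalities under a strict error constraint. For classification with abstention, Kalan et al. (2026) mix with a safe rule and prove an upper bound of order $\sqrt{d\log n/n}$ and a lower bound of order $\sqrt{d/n}$. They have one decision per example, and their constants depend on the risk levels. Logarithmic dependence on horizon or bag size appears in Goel et al. (2017) and Sabato & Tishby (2012). With $Q$ questions per video, those counting arguments give complexity $d\log(QT)$. Our bound removes $Q$, has no $\log n$ factor, and identifies the dependence on $\alpha$.

**Robust learning.** A maximum over questions resembles a maximum over perturbations, for which proper learning can fail (Montasser et al., 2019). Montasser (2026) obtains linear sample complexity by bagging, and Hanneke & Shaeiri (2026) obtain optimal VC rates by binomial bagging. Our leaf rules adapt their leave-one-out approach and the suffix averaging of Aden-Ali et al. (2023). We claim no novelty for those devices. They do not settle halting, because good rules may stop at different steps on every question, leaving a vote with no majority.

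**Online aggregation.** We borrow hierarchical exponential weights (Cesa-Bianchi et al., 2017), comparison of an abstaining rule with the mix loss (Neu & Zhivotovskiy, 2020), and budget pricing (Castiglioni et al., 2022; Balseiro et al., 2023). Ordinary chaining needs nearby rules to have nearby losses, which fails for video-level errors. Our main technical step uses randomized agreement to remove that requirement.

## 3 PRELIMINARY STUDY

Would more data or a better linear predictor make SBH optimal? We fix notation and then give two obstructions.

**Videos and rules.** A video $V$ has a finite set of questions. One of them, $q_V$, is marked, having been drawn using the prespecified question weights. Question $q$ has:

- a budget $T_q\le T$, where $T\ge2$, and observable states $x_{q,t}$ for $t<T_q$;
- a set $B_q\subseteq\{1,\dots,T_q-1\}$ of steps whose answer differs from the reference;
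- a saving $s_q(t)\in[0,1]$ for stopping at $t$, with $s_q(T_q)=0$.

Offline videos reveal all these quantities. Their law $P$ is arbitrary.

A rule $\pi$ returns a time $\pi(q)\le T_q$. Whether it stops at $t$ depends only on $T_q$, the states through $t$, and a random seed shared by the video's questions. Define

$$\ell(\pi,V)=\Pr_{\rm seed}\big(\exists q:\pi(q)\in B_q\big),\qquad s(\pi,V)=\mathbb E_{\rm seed}\,s_{q_V}(\pi(q_V)).$$

Their expectations under $P$ are the risk $R(\pi)$ and the saving $S(\pi)$. A procedure that produces $\hat\pi$ from $n$ independent videos is *valid* if $\mathbb ER(\hat\pi)\le\alpha$ for every $P$, where $\alpha\in(0,1)$.

Let $\mathcal H$ be a class of sets of states that contains $\varnothing$ and has VC dimension at most $d$, with $d\ge1$. We identify $h\in\mathcal H$ with the rule $h(q)=\min(\{t<T_q:x_{q,t}\in h\}\cup\{T_q\})$. Our benchmark is

$$S^*_\alpha=\sup\{S(\omega):\ \omega\text{ is a finite mixture of rules in }\mathcal H,\ R(\omega)\le\alpha\}.$$

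*Linear rules* use regions $\{\beta^\top x>0\}$, with an intercept among the $d$ features. SBH outputs a linear rule with $d=5$. Its other features are the current margin, entropy, $t/T_q$, and a remaining-video cue.

**Margin calibration can leave a permanent gap.** SBH regresses the retained margin $\gamma_t$, which is positive exactly when the current answer is the unique reference winner. It stops when the prediction exceeds a calibrated quantile of the video's largest overestimate.

Take $T=2$, one question, and two equally likely states. In the first state, $\gamma_1=\pm0.8$ with equal probability. In the second, $\gamma_1=0.4$. The predictions converge to $0$ and $0.4$, while for $\alpha<1/4$ the quantile converges to $0.8$. SBH therefore never stops early in the limit, although stopping in the second state has zero risk.

**Another choice of linear rule cannot repair this in general.**

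**Proposition 1 (Failure of linear outputs).** *Fix $n$, $\alpha$, and $\iota>0$. For every valid procedure that outputs a mixture of linear rules in SBH's features, there is a law with $T=4$ under which some linear rule has $R=0$ and $S=1$, but $\mathbb ES(\hat\pi)\le\alpha+\iota$.*

On these laws, saving $\alpha$ needs no data: stop immediately with probability $\alpha$. Appendix B.9 gives the proof.

## 4 METHOD

### 4.1 OVERVIEW

CAH groups rules by their stopping times, votes within small groups, and combines the groups under a risk budget. Fix $\delta\in(0,1)$ and put

$$m=\lfloor n/4\rfloor,\qquad \Gamma=d\log T+\log(2/\delta),\qquad \varepsilon=\sqrt{\Gamma/(m\alpha)}.$$

In the *trivial case*, where $m=0$ or $\varepsilon>1/16$, CAH returns $\varnothing$. Otherwise it takes three disjoint blocks of $m$, $2m$, and $m$ videos and sets $K=\lceil\log_2(1/\varepsilon)\rceil$.

### 4.2 A TREE OF STOPPING RULES

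Let $\hat\rho(h,g)$ be the fraction of marked questions in the first block on which $h$ and $g$ stop at different times. For $0\le k\le K$, choose a maximal set $G_k\subseteq\mathcal H$ with pairwise distances greater than $2^{-k}$. These sets are the levels of a tree. The single member of $G_0$ is the root, and each node is attached to a nearest node one level above. A leaf $g\in G_K$ has the neighborhood

$$A_g=\{h\in\mathcal H:\hat\rho(h,g)\le2^{-K}\}.$$

By maximality, these neighborhoods cover $\mathcal H$.

### 4.3 VOTES AT THE LEAVES

Number the second block $V_1,\dots,V_{2m}$. For a leaf $g$ and an index set $I$, let $h_I$ minimize $\sum_{i\in I}\ell(h,V_i)$ over $A_g$. Set

$$F_{g,j}(q)=2^{-j}\,\big|\{I\subseteq\{1,\dots,j\}:h_I(q)=g(q)\}\big|.$$

The rule $\nu_{g,j}$ draws one uniform $U\in[0,1]$ per video. It stops at $g(q)$ if $U<F_{g,j}(q)^2$, and at $T_q$ otherwise. The vote is known at time $g(q)$, so no future state is used. The leaf rule $\nu_g$ is the uniform mixture of $\nu_{g,m},\dots,\nu_{g,2m-1}$.

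### 4.4 CALIBRATED STOPPING

The *agreement* $\pi\wedge\pi'$ stops at their common time if $\pi(q)=\pi'(q)$, and at $T_q$ otherwise. It is again a stopping rule.

Process the third block in order, renumbered $V_1,\dots,V_m$. Round $i$ has a price $\lambda_i\in[0,1/\alpha]$, starting from $\lambda_1=0$, and a loss

$$z_i(\pi)=\lambda_i\ell(\pi,V_i)-s(\pi,V_i).$$

Each node $v$ holds a rule $\pi_{v,i}$, equal to $\nu_g$ at a leaf $g$. At level $k<K$, put $\eta_k=\alpha\varepsilon2^{k/2}$. The mixture $\mu_{v,i}$ draws a child $u$ with probability proportional to $\exp(-\eta_k\sum_{j<i}z_j(\pi_{u,j}))$ and runs $\pi_{u,i}$. With $\mu'_{v,i}$ an independently seeded copy, define

$$\pi_{v,i}=\begin{cases}\mu_{v,i}\wedge\mu'_{v,i}&\text{with probability }2\eta_k\lambda_i,\\ \mu_{v,i}&\text{otherwise.}\end{cases}\tag{1}$$

Write $\pi_i$ for the root's rule and $p_i=\ell(\pi_i,V_i)$. Update the price by

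$$\lambda_{i+1}=\operatorname{clip}_{[0,1/\alpha]}\big(\lambda_i+\zeta(p_i-\alpha)\big),\qquad \zeta=1/(\alpha\sqrt{m\alpha}).$$

Round $i$ is *funded* if $\sum_{j<i}p_j\le m\alpha-1$. The funded rounds form an initial segment $1,\dots,J$. The output $\hat\pi$ runs each of $\pi_1,\dots,\pi_J$ with probability $(1-2\varepsilon)/m$, and otherwise runs $\varnothing$.

**Theorem 1 (Reference consistency).** *If the $n$ videos and a new video are exchangeable, CAH gives a premature answer to some question of the new video with probability at most $\alpha$. For i.i.d. videos, also $\Pr(R(\hat\pi)>\alpha)\le\delta/2$.*

*Proof sketch.* Funded rounds incur total error at most $m\alpha$, and each round's rule is fixed before its video is read. Appendix B.4 completes the argument.

### 4.5 RISK-CONSTRAINED STOPPING EFFICIENCY

**Theorem 2 (Optimal stopping efficiency).** *There is a universal constant $c$ such that, for every $\mathcal H$ as above, every $P$, and $n$ i.i.d. videos,*

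$$S^*_\alpha-\mathbb ES(\hat\pi)\le c\sqrt{\frac{d\log T+\log(2/\delta)}{n\alpha}}.\tag{2}$$

*With probability at least $1-\delta$, both $R(\hat\pi)\le\alpha$ and Eq. (2) without the expectation hold.*

*Proof sketch.* A leaf vote has nearly the risk and saving of any rule in its neighborhood, or better. At an internal node, exponential weights pays for the variance of the children's errors and savings. The error variance can be large at every depth, but agreement lowers an error probability $p$ to at most $p^2$, which cancels it. What remains is disagreement on the marked question, of order $2^{-k}$ at level $k$. The levels therefore form a convergent series. Appendix B.5 gives the full proof.

## 5 COMPARISON AND OPTIMALITY

We assess Theorem 2 through three questions.

### 5.1 Q1: How does it compare with the SBH bound?

We use the notation of Anonymous (2027). Let $C(t)$ be the nondecreasing cumulative cost, and let $\tau_\star$ be the first early step with $\gamma_t>0$, or $T_q$ if there is none. Write

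$$Z(t)=(C(t)-C(\tau_\star))_+,\qquad D=Z(T_q),\qquad \bar D=\mathbb ED<\infty.$$

Let $f_\star$ be the clipped population least-squares predictor. Let $\sigma(y)$ be the first early step with $\gamma_t>0$ and $f_\star(x_t)>y$, or $T_q$, and put $\Phi(y)=\mathbb EZ(\sigma(y))$. Under moment, sample-size, and numerical conditions, their theorem states that for fixed $a$,

$$\mathbb EZ(\tau_{\rm SBH})\le(1-\bar\delta)\,\Phi\big([a+e_N]_++e_N\big)+\bar\delta\bar D.\tag{3}$$

Here $e_N\ge0$ is an estimation radius and

$$\bar\delta\ge\psi:=\Pr\big(\operatorname{Bin}(n',1-p_a)\ge\lfloor(n'+1)\alpha\rfloor\big),$$

where $n'$ is the calibration size and $p_a$ is the probability that $f_\star-\gamma\le a$ at all early states of a video.

Let $\Phi^*_\alpha$ be the infimum of $\mathbb EZ$ over finite mixtures of linear rules with risk at most $\alpha$.

**Corollary 1 (Excess computation).** *Fix $b>0$. Run CAH on SBH's features with $\delta=1/2$ and $s_q(t)=\min\{D-Z(t),b\}/b$. Then*

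$$\mathbb EZ(\tau_{\rm CAH})\le\Phi^*_\alpha+cb\sqrt{\frac{\log T}{n\alpha}}+\mathbb E(D-b)_+.$$

*For every $a$ and all admissible SBH sample sizes,*

$$\Phi^*_\alpha\le(1-\psi)\Phi([a]_+)+\psi\bar D\le\text{the right side of Eq. (3)}.$$

For bounded costs, the truncation term vanishes once $b$ bounds $D$. For merely integrable costs, $b=n^{1/4}$ makes both remainders tend to zero.

**Takeaway (Q1).** The leading term becomes the constrained optimum. Threshold inflation and all conditions on the feature distribution disappear.

### 5.2 Q2: Can replacing SBH lose anything?

On favorable laws, the remainder in Eq. (3) can decay faster than $n^{-1/2}$, so the two bounds are not ordered on every law. A safeguard handles this without further data.

**Proposition 2 (Safeguard).** *Let $\mathcal H$ be the linear rules in SBH's features. Let SBH produce $\hat h$ from $n$ i.i.d. videos, of which $n'$ are used for calibration. For each $\delta\in(0,1)$, a valid procedure on the same videos has expected saving at least*

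$$\max\Big\{\mathbb ES(\hat h),\ S^*_\alpha-c\sqrt{\Gamma/(n'\alpha)}\Big\}-2\delta.$$

**Takeaway (Q2).** If $D\le b$, the safeguarded rule's expected excess cost exceeds SBH's by at most $2b\delta$. The regret term depends on this tolerance only through $\log(1/\delta)$.

### 5.3 Q3: Can the rate be improved?

**Theorem 3 (Minimax lower bound).** *Consider linear rules with $d\ge3$, and let $T\ge2$, $n\ge1$, and $\alpha\le1/8$. For every valid procedure, whatever rules it outputs, some law with one question per video satisfies*

$$S^*_\alpha-\mathbb ES(\hat\pi)\ge c'\min\Big\{1,\sqrt{\frac{d\log T}{n\alpha}}\Big\},$$

*where $c'>0$ is universal. The savings are those of Corollary 1 with $D\le b=1$. For $d=5$, the states can have SBH's form.*

**Takeaway (Q3).** Theorem 2 with $\delta=1/2$ is sharp. Arbitrarily many dependent questions have the same minimax rate as one.

## 6 CONCLUSION

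Halting under video-level risk control has minimax regret of order $\min\{1,\sqrt{d\log T/(n\alpha)}\}$, and reaching it for arbitrary question sets requires leaving the linear class. The result is statistical. CAH enumerates subsamples, and its constants are too large for the sample sizes in the SBH experiments. It controls premature answers but does not produce SBH's lower bounds on margins. An efficient procedure with the same rate remains open.

# Appendix

## A TECHNICAL DETAILS

### A.1 CONVENTIONS

We take $\mathcal H$ countable and make all selections by a fixed enumeration. This ensures measurability and makes $h_I$ independent of the order of its videos.

If every region is a pointwise limit of regions in a countable subclass, run CAH on that subclass with $\varnothing$ included. Videos are finite, so risks and savings converge along these limits. Mixing with $\varnothing$ restores feasibility, so $S^*_\alpha$ is unchanged. Linear regions qualify: approximate $\beta$ within $j^{-2}$ by a rational vector and lower the intercept by $1/j$.

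A video with no questions receives a dummy question with $T_q=1$. Constants $c,c_0,c_1$ are universal, and $c$ may change between uses. Outside the trivial case, $\Gamma=m\alpha\varepsilon^2>1$ and $2^{K-1}<1/\varepsilon$. Hence

$$\max_{k<K}\varepsilon2^{k/2}\le\sqrt\varepsilon\le\tfrac14,\qquad \sum_{k<K}\varepsilon2^{k/2}\le1.\tag{4}$$

In particular, the agreement probability in Eq. (1) is at most $1/2$.

### A.2 CITED INEQUALITIES

Haussler (1995) shows that, under any probability measure, a family of sets of VC dimension at most $d$ whose pairwise symmetric differences have measure greater than $y\in(0,1]$ has size at most $e(d+1)(2e/y)^d$.

We also use the following (Boucheron et al., 2013), with $\xi_i$ independent uniform signs.

- *Dudley's bound.* For finite $A\subset\mathbb R^j$ with Euclidean covering numbers $\mathcal N(y)$, $\mathbb E\max_{a\in A}\sum_i\xi_ia_i\le c\int_0^\infty\sqrt{\log\mathcal N(y)}\,dy$.
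- *Symmetrization.* For $m$ i.i.d. inputs, the expected supremum over $f$ of either signed difference between population and sample means is at most $(2/m)\mathbb E\sup_f\sum_i\xi_if(V_i)$.
- *Bounded differences.* If each of $m$ independent inputs affects $X$ by at most $1/m$, then $\mathbb Ee^{t(X-\mathbb EX)}\le e^{t^2/(8m)}$.
- *Pinsker's inequality.* $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

### A.3 RANDOM REMAINDERS

For deterministic $y>0$, write $X\preceq y$ if $\mathbb E\exp(\Gamma X/(cy))\le e^\Gamma$ for a universal $c$. Jensen's and Markov's inequalities then give

$$\mathbb EX\le cy,\qquad \Pr(X>2cy)\le e^{-\Gamma}\le\delta/2.\tag{5}$$

By Jensen's inequality, the relation survives increasing $c$ or $y$. It also survives fixed convex combinations with a common $c$, and hence sums of boundedly many terms. It survives taking positive parts, because $1+e^\Gamma\le e^{2\Gamma}$ and $c$ can be doubled.

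Let $Y_i\in[0,1]$ be a finite adapted sequence with conditional means $\bar Y_i$. Since $e^x\le1+x+x^2$ for $|x|\le1$, and the conditional variance is at most $\bar Y_i$, iterated conditioning gives

$$\mathbb E\exp\Big(\theta\sum_i(Y_i-\bar Y_i)-\theta^2\sum_i\bar Y_i\Big)\le1\qquad(|\theta|\le1).\tag{6}$$

Taking $\theta=\pm\varepsilon$ and using $\varepsilon=\Gamma/(m\alpha\varepsilon)$,

$$\sum_iY_i-(1+\varepsilon)\sum_i\bar Y_i\preceq m\alpha\varepsilon,\qquad(1-\varepsilon)\sum_i\bar Y_i-\sum_iY_i\preceq m\alpha\varepsilon.\tag{7}$$

## B PROOFS

### B.1 COMPLEXITY WITH ONE QUESTION PER VIDEO

Let $\rho(h,g)=\Pr(h(q_V)\ne g(q_V))$ and $\Delta=\sup_{h,g}(\rho-\hat\rho)(h,g)\ge0$. Let $\hat S(h)$ be the mean saving on the first block.

**Lemma 1.** *(i) Under any finitely supported law on questions, a subset of $\mathcal H$ with pairwise disagreement probabilities greater than $y\in(0,1]$ has log-size at most $7\Gamma\log(e/y)$.*

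*(ii) For fixed questions $q_i$, a vector $w$, and functions $\phi_i$ with values in $[0,1]$,*

$$\mathbb E\sup_{h,g\in\mathcal H}\sum_i\xi_iw_i\,\phi_i(h(q_i),g(q_i))\le c_1\sqrt\Gamma\,\|w\|_2.$$

*(iii) $\Delta\preceq\varepsilon$ and $\sup_h|S(h)-\hat S(h)|\preceq\varepsilon$.*

*Proof.* (i) Give each early state $1/T$ times its question's mass, and place the remaining mass anywhere. If two rules stop at different times, their regions differ on a state of that question. The regions are thus separated by more than $y/T$. Haussler's bound gives log-size at most $2d+d\log(2eT/y)$. This is at most $7\Gamma\log(e/y)$, because $\Gamma\ge d\log T\ge d\log2$.

(ii) For $w\ne0$, give $q_i$ mass $w_i^2/\|w\|_2^2$. Approximate $h$ and $g$ from a maximal $y^2/2$-separated set. This covers the vectors $(w_i\phi_i)_i$ at radius $y\|w\|_2$ with log-size at most $14\Gamma\log(2e/y^2)$. Their diameter is at most $\|w\|_2$, so Dudley's bound gives the claim.

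(iii) Each one-sided supremum is nonnegative. By symmetrization and (ii), its mean is at most $2c_1\sqrt{\Gamma/m}\le2c_1\varepsilon$. Apply bounded differences with $t=\Gamma/\varepsilon$, for which $t^2/(8m)\le\Gamma$. □

### B.2 RISK AND SAVING OF A LEAF

**Lemma 2 (Leave-one-out bound).** *Fix a leaf $g$, a rule $h\in A_g$, and videos $V_1,\dots,V_j$. Let $\nu^{(i)}$ be the voting rule $\nu_{g,j-1}$ built from these videos with $V_i$ omitted. Put $L_j=\sum_{i\le j}\ell(h,V_i)$. Then*

$$\sum_{i\le j}\ell(\nu^{(i)},V_i)\le\big(\sqrt{L_j}+2c_1\sqrt\Gamma\big)^2.$$

*Proof.* Let $I$ be a uniformly random subset of $\{1,\dots,j\}$. The vote of $\nu^{(i)}$ on $q$ is $\Pr(h_I(q)=g(q)\mid i\notin I)$.

If $g$ errs on $V_i$, choose $q_i$ to maximize this vote among the questions of $V_i$ on which $g$ errs, and set $e_i(h')=\mathbf 1\{h'(q_i)=g(q_i)\}$. Otherwise choose any $q_i$ and set $e_i=0$. These choices do not depend on the realized $I$, and $e_i(h')\le\ell(h',V_i)$ for every $h'$. Define

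$$u_i=\mathbb E[e_i(h_I)\mid i\notin I],\qquad v_i=\mathbb E[e_i(h_I)\mid i\in I].$$

The questions of a video share the variable $U$, so $\ell(\nu^{(i)},V_i)=u_i^2$. Minimality of $h_I$ gives

$$\|v\|_2^2\le\sum_iv_i\le2\,\mathbb E\sum_{i\in I}\ell(h_I,V_i)\le2\,\mathbb E\sum_{i\in I}\ell(h,V_i)=L_j.$$

Put $\xi_i=1$ if $i\notin I$ and $\xi_i=-1$ otherwise. The deterministic vector $w=u-v$ has entries $w_i=2\mathbb E[\xi_ie_i(h_I)]$. By Lemma 1(ii),

$$\|w\|_2^2=2\,\mathbb E\sum_i\xi_iw_ie_i(h_I)\le2c_1\sqrt\Gamma\,\|w\|_2.$$

Therefore $\|u\|_2\le\sqrt{L_j}+2c_1\sqrt\Gamma$. □

For $h\in\mathcal H$, let $g_h$ be the first leaf whose neighborhood contains $h$. It depends only on the first block.

**Lemma 3 (Leaf guarantee).** *Given the data, $\nu_g$ differs from $g$ on a fresh marked question with probability at most $2(2^{-K}+\Delta)$. For each fixed $h$,*

$$S(\nu_{g_h})\ge S(h)-3(\varepsilon+\Delta),\qquad R(\nu_{g_h})-(1+5\varepsilon)R(h)\preceq\alpha\varepsilon.$$

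*Proof.* We have $1-F^2\le2(1-F)$. The mean of $1-F_{g,j}$ on a fresh marked question is the average of $\rho(h_I,g)$, which is at most $2^{-K}+\Delta$. This proves the first claim. Adding $\rho(h,g_h)\le2^{-K}+\Delta$ and using $2^{-K}\le\varepsilon$ proves the saving bound.

For the risk, condition on the first block and put $g=g_h$. For $m<j\le2m$, let $Y_j=\ell(\nu_{g,j-1},V_j)$. In forward order, the conditional means sum to $mR(\nu_g)$. By Eq. (7),

$$(1-\varepsilon)mR(\nu_g)-\sum_jY_j\preceq m\alpha\varepsilon.$$

Next let $\mathcal G_j$ consist of the second-block events invariant under permutations of $V_1,\dots,V_j$. These $\sigma$-fields grow as $j$ decreases, and $Y_j$ is $\mathcal G_{j-1}$-measurable. By exchangeability, $\tilde Y_j=\mathbb E[Y_j\mid\mathcal G_j]$ is the leave-one-out average on the first $j$ videos. Eq. (7) in reverse order gives

$$\sum_jY_j-(1+\varepsilon)\sum_j\tilde Y_j\preceq m\alpha\varepsilon.$$

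Lemma 2 and $(x+y)^2\le(1+\varepsilon)x^2+(2/\varepsilon)y^2$ yield

$$\tilde Y_j\le(1+\varepsilon)L_j/j+8c_1^2\alpha\varepsilon.$$

Finally, $X_j=(L_j-(1+\varepsilon)jR(h))_+\preceq m\alpha\varepsilon$ by Eq. (7). Thus $\sum_jX_j/j\le m^{-1}\sum_jX_j\preceq m\alpha\varepsilon$. Combine these bounds and use $(1+\varepsilon)^3/(1-\varepsilon)\le1+5\varepsilon$, which holds for $\varepsilon\le1/16$. □

### B.3 CHAINING BY AGREEMENT

For an internal node $v$, let $\kappa_{v,i}$ be the probability, over seeds, that two independent copies of $\mu_{v,i}$ stop at different times on $q_{V_i}$.

**Lemma 4 (Agreement cancels the error variance).** *If $v$ has level $k$ and its child weights in round $i$ are $w_u$, then*

$$z_i(\pi_{v,i})\le-\frac1{\eta_k}\log\sum_uw_ue^{-\eta_kz_i(\pi_{u,i})}+3\varepsilon2^{k/2}\kappa_{v,i}.$$

*Proof.* Drop the indices $v,i,k$. Let $\ell_u,s_u,z_u$ be the children's errors, savings, and losses on $V_i$, with weighted means $p,\bar s,\bar z$.

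Since $\ell_u\in[0,1]$, its variance is at most $p(1-p)$. The variance of $s_u$ is at most that of the realized saving of $\mu$. The latter is half the expected squared difference between two independent copies, so it is at most $\kappa/2$. Hence

$$\operatorname{Var}(z_u)\le2\lambda^2p(1-p)+\kappa.$$

By Eq. (4), $\eta|z_u-\bar z|\le2\eta/\alpha\le1$. Using $e^x\le1+x+x^2$,

$$-\frac1\eta\log\sum_uw_ue^{-\eta z_u}\ge\bar z-2\eta\lambda^2p(1-p)-\eta\kappa.$$

The rule $\mu\wedge\mu'$ errs on the video only if both copies do, so its error probability is at most $p^2$. Its saving is at least $\bar s-\kappa$. Eq. (1) therefore gives

$$z(\pi)\le\bar z-2\eta\lambda^2p(1-p)+2\eta\lambda\kappa.$$

Subtract the last two displays and use $\eta(1+2\lambda)\le3\eta/\alpha$. □

**Lemma 5 (Regret against a leaf).** *For each fixed $h$, there is a random variable $W_h\preceq m\varepsilon$ with*

$$\sum_{i\le J}z_i(\pi_i)\le\sum_{i\le J}z_i(\nu_{g_h})+W_h.$$

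*Proof.* Let $v_0,\dots,v_K$ be the path from the root to $g_h$. At $v_k$, the logarithmic terms in Lemma 4 telescope over $i\le J$. Keeping only the child $v_{k+1}$ in the resulting sum bounds their total by

$$\sum_{i\le J}z_i(\pi_{v_{k+1},i})+\frac{\log|G_{k+1}|}{\eta_k}.$$

Summing over levels proves the inequality with

$$W_h=\sum_{k<K}\frac{\log|G_{k+1}|}{\eta_k}+3\sum_{i\le m}Y_i,\qquad Y_i=\sum_{k<K}\varepsilon2^{k/2}\kappa_{v_k,i}\in[0,1].$$

By Lemma 1(i), the first sum is at most $7m\varepsilon\sum_{k\ge0}(k+2)2^{-k/2}\le cm\varepsilon$.

For the second sum, condition on all videos before round $i$. Fix a node at level $k$, labelled by $g^\circ\in G_k$. Every leaf $g$ below it satisfies

$$\hat\rho(g,g^\circ)\le\sum_{j=k}^{K-1}2^{-j}=2^{1-k}-2^{1-K}.$$

By Lemma 3, $\nu_g$ differs from $g^\circ$ on the next marked question with probability at most $2^{1-k}+3\Delta$.

Mixing preserves such a bound. Agreement at most doubles it, since the agreement equals $g^\circ(q)$ whenever both copies do. Passing upward through level $j$ thus multiplies the bound by at most $1+2\varepsilon2^{j/2}$. By Eq. (4), the product of these factors is at most $e^2$. Two copies can disagree only if one differs from $g^\circ$, so

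$$\mathbb E[\kappa_{v_k,i}\mid\text{past}]\le2e^2(2^{1-k}+3\Delta)\le45(2^{-k}+\Delta).$$

Consequently $\bar Y_i\le45(4\varepsilon+\Delta)$. Eq. (7) and Lemma 1(iii) give $\sum_iY_i\preceq m\varepsilon$. □

### B.4 PROOF OF THEOREM 1

The trivial case has zero risk. Otherwise, the funding condition and $p_J\le1$ give

$$\sum_{i\le J}p_i\le m\alpha.\tag{8}$$

Both $\pi_i$ and the event $\{i\le J\}$ are determined by the videos preceding round $i$. Exchanging $V_i$ with the new video gives

$$\mathbb E\,\ell(\hat\pi,V_{\rm new})=\frac{1-2\varepsilon}m\sum_{i\le m}\mathbb E[\mathbf 1\{i\le J\}p_i]\le\alpha.$$

For i.i.d. videos, put $X=(1-\varepsilon)\sum_{i\le J}R(\pi_i)-\sum_{i\le J}p_i$. Eq. (6) gives $\Pr(X>y)\le e^{-\varepsilon y}$. Since $\Gamma/\varepsilon=m\alpha\varepsilon$ and $(1-2\varepsilon)(1+\varepsilon)\le1-\varepsilon$,

$$R(\hat\pi)\le\frac{1-2\varepsilon}{1-\varepsilon}\Big(\alpha+\frac Xm\Big)\le\alpha+\frac{(X-\Gamma/\varepsilon)_+}m.$$

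Evaluating and integrating the tail gives

$$\Pr(R(\hat\pi)>\alpha)\le e^{-\Gamma},\qquad\mathbb E(R(\hat\pi)-\alpha)_+\le\frac{e^{-\Gamma}}{m\varepsilon}\le\alpha e^{-\Gamma}.\tag{9}$$

The first inequality completes the proof. □

### B.5 PROOF OF THE MAIN THEOREM

If $m=0$, then $\Gamma/(n\alpha)\ge1/3$. If $m\ge1$, then $m\ge n/7$, so $\varepsilon\le\sqrt{7\Gamma/(n\alpha)}$. Regret is at most one, which settles the trivial case. Otherwise, by Eqs. (5) and (9), it suffices to prove $S^*_\alpha-S(\hat\pi)\preceq\varepsilon$.

**Comparator.** Fix a feasible finite mixture $\omega$ with $S(\omega)\ge S^*_\alpha-\varepsilon$. Replace each component $h$ by $\nu_{g_h}$, and call the resulting mixture $\nu$. It depends only on the first two blocks. Averaging Lemmas 3 and 5 with the fixed weights of $\omega$ gives

$$S^*_\alpha-S(\nu)\preceq\varepsilon,\qquad\big((1+\varepsilon)R(\nu)-\alpha\big)_+\preceq\alpha\varepsilon,\tag{10}$$

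and, for some $W\preceq m\varepsilon$,

$$\sum_{i\le J}s(\pi_i,V_i)\ge\sum_{i\le J}s(\nu,V_i)-\sum_{i\le J}\lambda_i\big(\ell(\nu,V_i)-\alpha\big)+\sum_{i\le J}\lambda_i(p_i-\alpha)-W.\tag{11}$$

**Prices.** For $\lambda\in[0,1/\alpha]$, nonexpansiveness of clipping gives

$$(\lambda_{i+1}-\lambda)^2\le(\lambda_i-\lambda)^2+2\zeta(\lambda_i-\lambda)(p_i-\alpha)+\zeta^2(p_i-\alpha)^2.$$

By Eq. (8), $\sum_{i\le J}(p_i-\alpha)^2\le\sum_{i\le J}p_i+m\alpha^2\le2m\alpha$. Summing therefore yields, on every sample path,

$$\sum_{i\le J}(\lambda-\lambda_i)(p_i-\alpha)\le\frac1{2\zeta\alpha^2}+\zeta m\alpha=\frac32\sqrt{m/\alpha}\le\frac32m\varepsilon.$$

If $J=m$, take $\lambda=0$. If $J<m$, then $\sum_{i\le J}p_i>m\alpha-1$, and we take $\lambda=1/\alpha$. Since $1/\alpha\le m\varepsilon$, both cases give

$$\sum_{i\le J}\lambda_i(p_i-\alpha)\ge m-J-3m\varepsilon.\tag{12}$$

**Population values.** The variables $\lambda_i$ and $\mathbf 1\{i\le J\}$ are predictable. Apply Eq. (7) to $\mathbf 1\{i\le J\}\,\alpha\lambda_i\ell(\nu,V_i)\in[0,1]$. For some $X\preceq m\alpha\varepsilon$,

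$$\sum_{i\le J}\lambda_i\big(\ell(\nu,V_i)-\alpha\big)\le\frac m\alpha\big((1+\varepsilon)R(\nu)-\alpha\big)_++\frac X\alpha\preceq m\varepsilon,$$

where the last step uses Eq. (10). Applying Eq. (7) to the two sequences of savings gives

$$JS(\nu)-\sum_{i\le J}s(\nu,V_i)\preceq m\varepsilon,\qquad\Big|\sum_{i\le J}\big(s(\pi_i,V_i)-S(\pi_i)\big)\Big|\preceq m\varepsilon.\tag{13}$$

Substituting these bounds and Eq. (12) into Eq. (11) gives

$$JS(\nu)+(m-J)-\sum_{i\le J}S(\pi_i)\preceq m\varepsilon.$$

Now $JS(\nu)+m-J\ge mS(\nu)$, and $S(\hat\pi)\ge m^{-1}\sum_{i\le J}S(\pi_i)-2\varepsilon$. Hence $S(\nu)-S(\hat\pi)\preceq\varepsilon$. Eq. (10) completes the proof of Theorem 2. □

### B.6 PROOF OF COROLLARY 1

Since $0\le Z(t)\le D$,

$$D-Z(t)-(D-b)_+\le b\,s_q(t)\le D-Z(t).$$

Apply the right inequality to CAH and the left one to a feasible mixture. Theorem 2 then gives the first claim.

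For the second claim, consider the linear region $h_a=\{f_\star>[a]_+\}$, which is empty if $a\ge1$. On a video with $f_\star-\gamma\le a$ throughout, every state in $h_a$ has $\gamma>0$. Thus $R(h_a)\le u:=1-p_a$. Also $h_a(q)\le\sigma([a]_+)$, so its expected excess cost is at most $\Phi([a]_+)$.

Run $h_a$ with probability $1-\psi$ and $\varnothing$ otherwise. With $r=\lfloor(n'+1)\alpha\rfloor$, this mixture has risk at most

$$u(1-\psi)=\sum_{j<r}\frac{j+1}{n'+1}\binom{n'+1}{j+1}u^{j+1}(1-u)^{n'-j}\le\frac r{n'+1}\le\alpha.$$

It is therefore feasible, which bounds $\Phi^*_\alpha$. The comparison with Eq. (3) follows because $\Phi$ is nondecreasing, $\Phi\le\bar D$, and $\bar\delta\ge\psi$. □

### B.7 PROOF OF PROPOSITION 2

Put $\varepsilon'=\sqrt{\Gamma/(n'\alpha)}$. If $\varepsilon'>1/8$, return $\hat h$. Otherwise run CAH at level $\alpha'=(1-4\varepsilon')\alpha\ge\alpha/2$. Its parameter satisfies $\varepsilon\le\sqrt{14}\,\varepsilon'$. If CAH is in its trivial case, again return $\hat h$. In both cases the claim holds for large enough $c$, because SBH is valid (Anonymous, 2027, Theorem 1).

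In the remaining case, estimate $S(\hat h)$ by $\hat S(\hat h)$, and $S(\hat\pi)$ by $(1-2\varepsilon)m^{-1}\sum_{i\le J}s(\pi_i,V_i)$. By Lemma 1(iii) and Eqs. (5) and (13), the two absolute errors sum to at most $c_0\varepsilon$ with probability at least $1-\delta$.

Select $\hat\pi$ if its estimate is larger by more than $c_0\varepsilon$, and select $\hat h$ otherwise. Run the selected rule with probability $1-\delta$, and $\varnothing$ otherwise.

**Saving.** When the estimates are accurate, the selected rule saves at least $\max\{S(\hat h),S(\hat\pi)-2c_0\varepsilon\}$. Inaccurate estimates and the final mixing cost at most $2\delta$ in expectation. Mixing a comparator with $\varnothing$ shows that $S^*_{\alpha'}\ge S^*_\alpha-4\varepsilon'$. Theorem 2 now gives the stated bound.

**Risk.** Let $r=\lfloor(n'+1)\alpha\rfloor$. SBH errs only if the new video's score exceeds the $r$th largest calibration score. Condition on its predictor and represent the scores by their quantile function. This shows that $R(\hat h)$ is stochastically at most $U_{(r)}$, the $r$th smallest of $n'$ independent uniforms, whose mean is $r/(n'+1)\le\alpha$.

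Since $n'\alpha\varepsilon'=\Gamma/\varepsilon'\ge1$,

$$(1+\varepsilon')n'\alpha'+\Gamma/\varepsilon'\le n'\alpha(1-2\varepsilon')<r.$$

Eq. (6) with $\theta=\varepsilon'$ therefore gives $\Pr(U_{(r)}\le\alpha')=\Pr(\operatorname{Bin}(n',\alpha')\ge r)\le e^{-\Gamma}$. By Eq. (9), any data-dependent selection between the two rules has expected risk at most

$$\mathbb E\max\{U_{(r)},\alpha'\}+\mathbb E(R(\hat\pi)-\alpha')_+\le\alpha(1+2e^{-\Gamma})\le\alpha(1+\delta).$$

Multiplying by $1-\delta$ proves validity. □

### B.8 PROOF OF THEOREM 3

We encode bits in paths, in the spirit of the bag constructions of Sabato & Tishby (2012), and then apply Assouad's method.

**Paths.** Put $r=\lfloor(d-1)/2\rfloor$, $k=1+\lfloor\log_2(T-1)\rfloor$, and $M=rk\ge(d\log_2T)/4$. Choose distinct numbers $y_{j,\chi}\in(0,1)$ for $j\le r$ and $\chi\in\{\pm1\}^k$. Represent $y$ by the state $(1,y,\dots,y^{2r})$, padded with a zero if needed.

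For $j\le r$, $l\le k$, and $o\in\{\pm1\}$, path $(j,l,o)$ visits the $2^{k-1}\le T-1$ points $y_{j,\chi}$ with $\chi_l=o$. It repeats its last point to fill $T-1$ states. This gives $M$ pairs of paths.

For any $\boldsymbol\chi=(\chi^1,\dots,\chi^r)$ and small enough $\iota>0$, the polynomial $\iota-\prod_j(y-y_{j,\chi^j})^2$ is positive at the $r$ points $y_{j,\chi^j}$ and at no other chosen point. Some linear rule therefore stops early exactly on the paths $(j,l,\chi^j_l)$. Call these paths *good*. Each pair contains one.

For SBH's features, take $r=1$, two candidates, current margin $y$, and a zero cue. Entropy is strictly concave in $y$, so a slightly lowered tangent line isolates any one chosen point. This changes only the constant.

**Laws.** Let $\theta=\min\{1,\sqrt{M/(8n\alpha)}\}$. Under $P_{\boldsymbol\chi}$, the path is uniform. All its early answers are wrong with probability $2\alpha$ if it is good, and with probability $2\alpha(1+\theta)$ otherwise. In the remaining case, all have positive retained margin. Only the last step has a cost, equal to one. The saving is then the indicator of a correct early stop. The rule above has risk $\alpha$, so $S^*_\alpha\ge1/2-\alpha$.

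Both Bernoulli parameters lie in $[2\alpha,1/2]$. Using $\mathrm{kl}(p\|p')\le(p-p')^2/(p'(1-p'))$, the sample laws for two sign vectors differing in one coordinate have divergence at most $4n\alpha\theta^2/M\le1/2$. Their total variation distance is at most $1/2$.

**Regret.** Draw $\boldsymbol\chi$ uniformly. Let $A_0$ and $A_1$ be the procedure's early-stop probabilities on good paths and on the other paths. Flipping a pair's sign exchanges the roles of its two paths, so $A_0-A_1\le1/2$.

Given the signs and the test path, stopping is independent of the test label. The average risk is thus $\alpha u$, where validity gives

$$1\ge u=A_0+(1+\theta)A_1\ge(1+\theta/2)(A_0+A_1)-\theta/4.$$

The average saving is

$$\frac{A_0+A_1}2-\alpha u\le\frac{u+\theta/4}{2+\theta}-\alpha u\le\frac{1+\theta/4}{2+\theta}-\alpha\le\frac12-\alpha-\frac\theta{12}.$$

The second inequality uses $1/(2+\theta)\ge\alpha$. Some $\boldsymbol\chi$ therefore has regret at least $\theta/12$. □

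### B.9 PROOF OF PROPOSITION 1

As in Montasser et al. (2019), we hide a safe rule among many that look safe on the sample.

Use two candidates and two values of the current margin, coded by $v\in\{0,1\}$. Entropy is then affine in $v$. Let the cue be a fixed small positive multiple of a number $y$, and give every question $T_q=4$. Linear rules are exactly the tests $\beta_0+\beta_1t+\beta_2y+\beta_3v>0$.

Fix $\eta\in(0,1)$, and put $M=\lceil\eta^{-n-1}\rceil$ and $\xi=1/(2M)$. The following questions have states $(v,y)$.

| Question | $t=1$ | $t=2$ | $t=3$ | $B_q$ |
|---|---|---|---|---|
| Marked | $(0,0)$ | $(0,0)$ | $(1,1)$ | $\varnothing$ |
| Guard 1 | $(0,0)$ | $(0,0)$ | $(1,0)$ | $\{1,2,3\}$ |
| Guard 2 | $(0,0)$ | $(0,\xi)$ | $(1,1)$ | $\{3\}$ |
| Trap $j$, $1\le j\le M$ | $(0,0)$ | $(1,\frac{j-1}M-\xi)$ | $(1,\frac jM)$ | $\{3\}$ |

Any early stop on the marked question saves one. Every video contains the first three questions. Under $P_{j^*}$, trap $j^*$ is absent, and each other trap appears independently with probability $1-\eta$.

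The rule $y>v(j^*-1)/M$ has saving one and errs on neither guard. It never stops early on a trap $j<j^*$, and it stops at step two on a trap $j>j^*$. Its risk is zero.

Now take any linear rule with saving one that errs on neither guard. Guard 1 and the marked question force $\beta_2>0$, so normalize $\beta_2=1$. They also force the test at $t=3$, $v=1$ to be $y>\theta$ for some $\theta\in[0,1)$. Guard 2 forces

$$\beta_0+2\beta_1+\xi>0\ge\beta_0+\beta_1,$$

so $\beta_1>-\xi$. The threshold at $t=2$, $v=1$ is then $\theta+\beta_1>\theta-\xi$. Hence the rule errs on the trap $j$ with $\theta\in[(j-1)/M,j/M)$.

Draw $j^*$ uniformly. Given the sample, it is uniform on the set $\mathcal U$ of traps that never appeared. Since $|\mathcal U|$ has law $1+\operatorname{Bin}(M-1,\eta^n)$, a rule drawn from the procedure's output has $j=j^*$ with probability at most

$$\mathbb E|\mathcal U|^{-1}\le1/(M\eta^n)\le\eta.$$

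Every other drawn rule with saving one has risk at least $1-\eta$. If $\bar S$ is the average saving, validity gives $\alpha\ge(1-\eta)(\bar S-\eta)$. Thus some $j^*$ has $\mathbb ES(\hat\pi)\le\alpha/(1-\eta)+\eta$, which is at most $\alpha+\iota$ for small $\eta$. □
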